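\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\ad}{\operatorname{ad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf Necessary and sufficient attainability conditions of any order for symmetric systems and smooth hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a symmetric control system with $m\ge2$ vector fields can cross a hypersurface, and how many switches it needs. Let the vector fields be of class $C^{k-1}$ and the hypersurface of class $C^k$, $k\geq 2$. For $1\le r\le k$ we give a necessary and sufficient condition for the minimum time function to satisfy a H\"older estimate with exponent $1/r$, either at a point of the hypersurface or uniformly on a compact piece of it. The condition concerns an explicit polynomial. When it holds, $O(m^{\lfloor k/2\rfloor-1})$ switches achieve the estimate in any space dimension, and for fixed $k$ this growth is optimal. At a point, we work out the conditions of order three and four and find the exact number of switches needed in the worst case: two at the third order and, if $m\ge4$, $2\lfloor m/2\rfloor$ at the fourth. We also prove that, for smooth data, the best pointwise H\"older exponents that occur are exactly $1,1/2,1/3,1/4$ and the rational numbers in $(0,1/5]$.
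\end{abstract}

\section{Introduction}

The object of this paper is the symmetric control system
\begin{equation}\label{eqsys}
\dot x_t=\sigma(x_t)a_t,\qquad x_0\in\R^n,
\end{equation}
where $\sigma:\R^n\to\R^{n\times m}$ has columns $\sigma_1,\dots,\sigma_m$, and the controls are measurable with values in the closed unit ball of $\R^m$. We take $m\ge2$, adding a zero column if necessary. The target is ${\bf T}=\{x:u(x)\le0\}$, and $\bar x$ is a point with $u(\bar x)=0$, $\nabla u(\bar x)\ne0$. For an integer $k\ge2$, our regularity assumption is
\[
\sigma\in C^{k-1},\qquad u\in C^k.\tag{$R_k$}
\]
Let $T(x)$ be the minimum time needed to reach ${\bf T}$ from $x$. The target is small time locally attainable (STLA) at $\bar x$ if $T(x)\to0$ as $x\to\bar x$. Given a real number $r\ge1$, we call it \emph{attainable of order $r$ at $\bar x$} if
\begin{equation}\label{eqorder}
T(x)\le C|x-\bar x|^{1/r}\qquad\mbox{for $x$ near $\bar x$.}
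\end{equation}
We add \emph{with $N$ switches} if (\ref{eqorder}) remains true when only piecewise constant controls with at most $N$ switches are allowed.

Order one is equivalent to the Petrov condition $\nabla u\,\sigma(\bar x)\neq0$. When this fails, Soravia \cite{so1} considers the matrix
\[
S=\big(\sigma_i\cdot\nabla(\sigma_j\cdot\nabla u)(\bar x)\big)_{i,j=1,\dots,m}.
\]
He proves, for $\sigma\in C^2$ and $u\in C^3$, that the target is attainable of order two with one switch unless $S$ is symmetric and positive semidefinite. This leaves open which estimates hold in the remaining case, and how many switches they cost.

We address both questions at every order. Under $(R_k)$ and for $1\le r\le k$, Theorem~\ref{thmmain} shows that (\ref{eqorder}) holds if and only if an explicit polynomial $P$ decreases at rate $t^r$ on the ball of radius $t$. The coefficients of $P$ are the Hamiltonians of order at most $k$ at $\bar x$, and its variables are the controls on $O(m^{\lfloor k/2\rfloor-1})$ arcs. That many arcs also achieve (\ref{eqorder}). We assume no rank condition, and the lower order terms of $P$ need not vanish. The same theorem characterizes the uniform estimate $T\le C\operatorname{dist}(\cdot,{\bf T})^{1/r}$. The main point of the proof is that one only has to reproduce the iterated integrals of a control up to \emph{half} of the order $k$. A single loop then does at least as well as all the higher ones together.

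The analysis of $P$ gives three further results. First, if (\ref{eqorder}) holds with $r=k$, then there is a best order. It is rational, and its possible values are $1,2,3,4$ and the rationals not smaller than $5$ (Theorem~\ref{thmexp}). Second, we obtain explicit necessary and sufficient conditions of order three and four (Theorems~\ref{thm3} and \ref{thm4}). Third, the number of switches needed in the worst case is $1$, $2$ and $2\lfloor m/2\rfloor$ at the orders two, three and four, the last for $m\ge4$, and it is comparable to $m^{\lfloor k/2\rfloor-1}$ for each fixed $k$ (Theorem~\ref{thmswitch}). Thus a bound independent of the size of the system, like the one in \cite{so1}, exists up to order three and no further.

We now recall the closest earlier work. Necessity of the second order condition was proved by Bardi, Feleqi and Soravia \cite{bfs} and by Soravia \cite{so2}. At higher orders the conditions we know of are sufficient ones. A transversal bracket of length $k$ gives order $k$, see \cite{bfs} and, for H\"ormander vector fields, Albano, Cannarsa and Scarinci \cite{acs}. Systems with drift and nonsmooth targets are treated by Krastanov and Quincampoix \cite{kq} and by Marigonda and Rigo \cite{mr}. Soravia \cite{so3} gives sufficient conditions of any order for general nonlinear systems, by means of the same Hamiltonians that we use. In our setting his condition turns out to be necessary up to order three, but not at order four. With a drift, control variations may need an unbounded number of switches, see Kawski \cite{ka}.

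Among our tools, the expansion in iterated integrals goes back to Chen \cite{ch}, and the decomposition into commutators is classical, see Folland and Stein \cite{fs}. Convex combinations of iterated integrals of paths appear in the cubature formulas of Lyons and Victoir \cite{lv}. The linear span of the iterated integrals of polygons with a given number of sides was determined by Lotter and Prei\ss{} \cite{lp}; our problem depends on their convex hull.

Throughout the paper $c,C$ are positive constants that may change from line to line, $f\asymp g$ means $cg\le f\le Cg$, and $e_1,\dots,e_m$ is the canonical basis of $\R^m$.

\section{Preliminaries}

In this section and the next we assume $(R_k)$. We fix a nonempty compact set $\Sigma\subset\{u=0\}$ on which $\nabla u\ne0$. The pointwise problem is the case $\Sigma=\{\bar x\}$.

\subsection{Estimates of trajectories}

For $b=(b_1,\dots,b_p)\in(\R^m)^p$ put $\|b\|=\sum_i|b_i|$. Let $\Phi_b(y)$ be the point reached from $y$ by following $\sigma b_1,\dots,\sigma b_p$ in this order, each for a unit time. We say that $b$ has $p$ \emph{arcs} and \emph{length} $\|b\|$; some arcs may be zero. Using the control $b_i/|b_i|$ for a time $|b_i|$, system (\ref{eqsys}) reaches $\Phi_b(y)$ in time $\|b\|$ with at most $p-1$ switches. Conversely, every control on $[0,t]$ with at most $p-1$ switches leads to a point $\Phi_b(y)$ with $\|b\|\le t$.

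Let $T_p$ be the minimum time function for controls with at most $p-1$ switches, and let $T_\infty=T$. For $y\in\Sigma$ and small $t,\delta$ define
\[
\tau_p(y,\delta)=\sup_{|x-y|\le\delta}T_p(x),\qquad
\omega_p(y,t)=\sup\{-u(\Phi_b(y)):b\in(\R^m)^p,\ \|b\|\le t\}.
\]
We set $\omega_\infty=\sup_p\omega_p$. Since piecewise constant controls are dense in $L^1$, $\omega_\infty(y,t)$ is the supremum of $-u$ over all points reachable from $y$ in time at most $t$.

\begin{lemma}\label{lemdual}
There are $c_0,C_0>0$ such that, for all small $t,\delta>0$, all $y\in\Sigma$ and $1\le p\le\infty$,
\begin{equation}\label{eqdual}
\omega_p(y,t)>C_0\delta\ \Rightarrow\ \tau_p(y,\delta)\le t,\qquad
\omega_p(y,t)<c_0\delta\ \Rightarrow\ \tau_p(y,\delta)\ge t.
\end{equation}
In particular, an estimate $\tau_p(y,\delta)\le C\delta^{1/r}$ holds on $\Sigma$ for small $\delta$ if and only if an estimate $\omega_p(y,t)\ge ct^r$ holds on $\Sigma$ for small $t$.
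\end{lemma}

\begin{proof}
Let $x_s,y_s$ be the trajectories from $x,y$ with the same control, and let $L$ be a Lipschitz constant of $\sigma$ near $\Sigma$. Gronwall's lemma gives $|x_s-y_s-(x-y)|\le(e^{Ls}-1)|x-y|$. Hence
\[
u(x_s)-u(y_s)=\nabla u(y)\cdot(x-y)+o(1)|x-y|\qquad\mbox{as }s+|x-y|\to0,
\]
uniformly in $y\in\Sigma$ and in the control. Thus $u(x_s)\le u(y_s)+C_0\delta$ if $|x-y|\le\delta$, which proves the first implication. For $x=y+\delta\nabla u(y)/|\nabla u(y)|$ we get $u(x_s)\ge u(y_s)+c_0\delta$, which proves the second.

If $\omega_p\ge ct^r$, apply the first implication with $t=(2C_0\delta/c)^{1/r}$. If $\tau_p\le C\delta^{1/r}$, take $\delta=(t/(2C))^r$. Then $\tau_p(y,\delta)<t$, so $\omega_p(y,t)\ge c_0\delta$.
\end{proof}

\subsection{Higher order Hamiltonians}

Let $\mathcal A=\bigoplus_{j=0}^k(\R^m)^{\otimes j}$ be the tensor algebra in which products of degree larger than $k$ are set to zero. We write products by juxtaposition, and $[V,W]=\ad_VW=VW-WV$. The Lie algebra generated by $\R^m$ is $\g=\g_1\oplus\dots\oplus\g_k$, where $\g_j$ is spanned by the brackets $[v_1,[v_2,\dots,[v_{j-1},v_j]]]$ with $v_i\in\R^m$. By the Baker--Campbell--Hausdorff formula, $G=\exp\g$ is a group, see \cite{re}. It contains the products
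\[
E(b)=e^{b_1}\cdots e^{b_p},
\]
and $E(b)^{-1}=E(-b_p,\dots,-b_1)$. The automorphism $\Delta_s$ of $\mathcal A$ that multiplies degree $j$ by $s^j$ satisfies $\Delta_sE(b)=E(sb)$.

For $a\in\R^m$ put $H_av=\sigma a\cdot\nabla v$. The Hamiltonians of order at most $k$ at $y\in\Sigma$ define a linear functional on $\mathcal A$,
\[
h_y(1)=0,\qquad h_y(a_1\cdots a_j)=H_{a_1}\cdots H_{a_j}u(y).
\]
On a bracket, $h_y$ is the scalar product of $\nabla u(y)$ with the corresponding Lie bracket of vector fields. The polynomial mentioned in the introduction is
\begin{equation}\label{eqP}
P_y(b)=h_y(E(b))=\sum_{1\le\alpha_1+\dots+\alpha_p\le k}\frac{H_{b_1}^{\alpha_1}\cdots H_{b_p}^{\alpha_p}u(y)}{\alpha_1!\cdots\alpha_p!}.
\end{equation}
The next expansion is standard. We recall the proof because we need it to be uniform in the number of arcs.

\begin{prop}\label{proptaylor}
If $\|b\|\le t$, the part of degree $j$ of $E(b)$ has norm at most $t^j/j!$. Moreover
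\[
u(\Phi_b(y))=P_y(b)+o(t^k)\qquad\mbox{as }t\to0,
\]
uniformly in $y\in\Sigma$, in $b$ and in the number of arcs.
\end{prop}

\begin{proof}
Let $a_s$, $0\le s\le t$, be the control associated with $b$, extended by zero, and let $y_s$ be its trajectory from $y$. The solution of $\dot g_s=g_sa_s$, $g_0=1$, satisfies $g_t=E(b)$. So the part of degree $j$ of $E(b)$ is
\[
\int_{0<s_1<\dots<s_j<t}a_{s_1}\cdots a_{s_j}\,ds,
\]
and the first claim follows. Applying $k$ times the identity $v(y_s)=v(y)+\int_0^sH_{a_{s'}}v(y_{s'})\,ds'$, we find
\[
u(y_t)-P_y(b)=\int_{0<s_1<\dots<s_k<t}\big(H_{a_{s_1}}\cdots H_{a_{s_k}}u(y_{s_1})-H_{a_{s_1}}\cdots H_{a_{s_k}}u(y)\big)\,ds.
\]
The Hamiltonians of order $k$ are uniformly continuous near $\Sigma$ and $|y_{s_1}-y|\le Ct$. Hence the integrand tends to zero uniformly.
\end{proof}

\section{Symmetric systems}

We now use the symmetry of the system to bound the number of arcs. Set
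\begin{equation}\label{eqpbar}
\ell=\lfloor k/2\rfloor,\qquad \bar p=\min\{12(2m)^{\ell-1},\ 8m^\ell\}.
\end{equation}

\begin{prop}\label{propconv}
There is $\Lambda=\Lambda(k,m)$ with the following property. If $b$ has any number of arcs and $\|b\|\le t$, then $E(b)$ is a convex combination of elements $E(b')$, where each $b'$ has $\bar p$ arcs and $\|b'\|\le\Lambda t$.
\end{prop}

\begin{proof}
Using $\Delta_t$ we may suppose $t=1$. In this proof ``bounded'' means bounded in terms of $k$ and $m$ only. By Proposition~\ref{proptaylor}, $g=E(b)$ is bounded. Let $\n=\g_{\ell+1}\oplus\dots\oplus\g_k$. Since $2(\ell+1)>k$, the product of two elements of $\n$ is zero. Therefore
\begin{equation}\label{eqlin}
e^W=1+W,\qquad (1+W)^{-1}=1-W\qquad\mbox{for }W\in\n.
\end{equation}
Define the iterated commutators by $\Gamma(v)=e^v$ and
\[
\Gamma(v_1,\dots,v_j)=e^{v_1}\,\Gamma(v_2,\dots,v_j)\,e^{-v_1}\,\Gamma(v_2,\dots,v_j)^{-1}.
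\]
By induction, $\Gamma(v_1,\dots,v_j)$ is a product of $3\cdot2^{j-1}-2$ factors $e^{\pm v_i}$, and it equals $1+[v_1,[v_2,\dots,v_j]]$ plus terms of degree larger than $j$.

1. We first construct $b^0$, of bounded length, such that
\begin{equation}\label{eqlow}
g=E(b^0)(1+W),\qquad W\in\n\mbox{ bounded}.
\end{equation}
We start with no arcs and proceed by induction on $j=1,\dots,\ell$. Suppose that the current $b^0$ has bounded length and that $E(b^0)^{-1}g-1$ has no terms of degree less than $j$. Its part $V$ of degree $j$ is bounded, and it lies in $\g_j$ because $E(b^0)^{-1}g\in G$. We can thus write
\[
V=\sum_{I=(i_1,\dots,i_{j-1})}[e_{i_1},[\dots,[e_{i_{j-1}},v_I]]]
\]
with $m^{j-1}$ bounded vectors $v_I\in\R^m$. Append to $b^0$ the arcs of all the $\Gamma(e_{i_1},\dots,e_{i_{j-1}},v_I)$. Their product is $1+V$ plus higher terms, so now $E(b^0)^{-1}g-1$ has no terms of degree at most $j$. After $\ell$ steps (\ref{eqlow}) holds, and we have used at most $\sum_{j=1}^\ell3(2m)^{j-1}\le4(2m)^{\ell-1}$ arcs.

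We can also obtain (\ref{eqlow}) with $4m^\ell$ arcs. Indeed the group $G/\exp\n$ has dimension $D\le2m^\ell$. The usual proof of Chow's theorem \cite[Section 3.2]{abb} gives indices for which $(s_1,\dots,s_D)\mapsto e^{s_1e_{i_1}}\cdots e^{s_De_{i_D}}$, as a map into this group, has a regular point. Multiplying by the inverse of the value at that point, we cover a neighborhood of the identity by products of $2D$ exponentials of bounded length. A fixed dilation of this neighborhood contains any given bounded set.

2. Next we construct loops. Let $\mathcal L$ be the set of all
\[
E(d)\,\gamma\,E(d)^{-1}-1=e^{\ad_{d_1}}\cdots e^{\ad_{d_\ell}}(\gamma-1),\qquad \gamma=\Gamma(v_1,\dots,v_{\ell+1}),\quad d\in(\R^m)^\ell.
\]
Since $\gamma-1=\log\gamma\in\n$, we have $\mathcal L\subset\n$. Differentiating in $d$, we see that the span of $\mathcal L$ contains $\ad_{d_1}\cdots\ad_{d_i}(\gamma-1)$ for $0\le i\le\ell$. These elements have no terms of degree less than $\ell+1+i$, and their parts of that degree span $\g_{\ell+1+i}$. As $k\le2\ell+1$, a descending induction on the degree shows that $\mathcal L$ spans $\n$.

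Fix a basis $W_1,\dots,W_M\in\mathcal L$ of $\n$. By (\ref{eqlin}), both $1+W_i$ and $1-W_i$ are products of at most $3\cdot2^\ell-2+2\ell\le4\cdot2^\ell$ exponentials.

3. The convex hull of the vectors $\pm W_i$ is a neighborhood of $0$ in $\n$. Since $W$ in (\ref{eqlow}) is bounded, there is $s=s(k,m)$ such that $\Delta_{1/s}W$ lies in this hull. Then $g$ is a convex combination of the elements
\[
E(b^0)(1\pm\Delta_sW_i),\qquad i=1,\dots,M.
\]
Each of them is $E(b')$ for some $b'$ of bounded length, with at most $\min\{4(2m)^{\ell-1},4m^\ell\}+4\cdot2^\ell\le\bar p$ arcs.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thmmain}
Assume $(R_k)$. Let $\Sigma\subset\{u=0\}$ be compact, with $\nabla u\ne0$ on $\Sigma$. Let $1\le r\le k$, and let $\bar p$ be as in (\ref{eqpbar}). The following are equivalent.
\begin{itemize}
\item[(i)] There are $C,\delta_0>0$ such that $T(x)\le C|x-y|^{1/r}$ whenever $y\in\Sigma$ and $|x-y|\le\delta_0$.
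\item[(ii)] There are $c,t_0>0$ such that
\[
\mu(y,t):=\max\{-P_y(b):b\in(\R^m)^{\bar p},\ \|b\|\le t\}\ge ct^r\qquad\mbox{for }y\in\Sigma,\ 0<t\le t_0.
\]
\item[(iii)] An estimate as in (i) holds with at most $\bar p-1$ switches.
\end{itemize}
\end{theorem}

\begin{proof}
Since $h_y$ is linear, Proposition~\ref{propconv} gives $-P_y(b)\le\mu(y,\Lambda t)$ for every $b$ with $\|b\|\le t$, whatever its number of arcs. By Proposition~\ref{proptaylor} we obtain, uniformly on $\Sigma$,
\begin{equation}\label{eqsandwich}
\mu(y,t)-o(t^k)\le\omega_{\bar p}(y,t)\le\omega_\infty(y,t)\le\mu(y,\Lambda t)+o(t^k).
\end{equation}
As $r\le k$, a lower bound of the form $ct^r$ for one of $\mu$, $\omega_{\bar p}$, $\omega_\infty$ implies such a bound for the other two. Lemma~\ref{lemdual} concludes the proof.
\end{proof}

\begin{rem}
The result is constructive. By the proof of Lemma~\ref{lemdual}, a maximum point in (ii) is a control that steers a whole ball of radius comparable to $t^r$ around $y$ to the target within time $t$. If $\Sigma=\{\bar x\}$ and $r$ is rational, the Tarski--Seidenberg theorem \cite{bcr} turns (ii) into a finite Boolean combination of polynomial inequalities in the Hamiltonians of order at most $k$ at $\bar x$. This combination depends only on $k,m,r$.
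\end{rem}

\begin{rem}\label{remunif}
The estimate $T(x)\le C\operatorname{dist}(x,{\bf T})^{1/r}$ holds near $\bar x$ if and only if (i) holds for some compact neighborhood $\Sigma$ of $\bar x$ in $\{u=0\}$. So Theorem~\ref{thmmain} also characterizes this estimate. If it holds near every boundary point and $\sigma$ grows at most linearly, then $T$ is locally $1/r$-H\"older continuous in its domain \cite[Lemma 3.5]{bfs}.
\end{rem}

\begin{rem}
For real analytic data, the target is STLA at $\bar x$ if and only if (ii) holds with $\Sigma=\{\bar x\}$ and $r=k$ for some $k$. To see the necessity, recall that by Nagano's theorem \cite{na} short trajectories from $\bar x$ lie in an analytic submanifold on which the $\sigma_i$ satisfy H\"ormander's condition. If the target is STLA, then $\omega_\infty(\bar x,t)>0$ for all $t>0$ by (\ref{eqdual}). The curve selection lemma gives an analytic curve $z(s)$ in the submanifold, with $z(0)=\bar x$ and $u(z(s))\le-cs^j$ for some $j$ and small $s>0$. The point $z(s)$ is reached in time $Cs^{1/\kappa}$, where $\kappa$ is the step of H\"ormander's condition \cite[Theorem 3.2]{bfs}. Hence $\omega_\infty(\bar x,t)\ge ct^{j\kappa}$.
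\end{rem}

\section{Analysis of $P$}

From now on $\Sigma=\{\bar x\}$, and we omit $\bar x$ from the notation. We begin with the exponents that can occur.

\begin{theorem}\label{thmexp}
Assume $(R_k)$ and let the target be attainable of order $k$ at $\bar x$. Then there is $\rho\le k$ such that
\[
\sup_{|x-\bar x|\le\delta}T(x)\asymp\delta^{1/\rho}\quad\mbox{as }\delta\to0,\qquad
\rho\in\{1,2,3,4\}\cup\big(\mathbb Q\cap[5,\infty)\big).
\]
Every number in this set is the exponent $\rho$ of a system and a target with polynomial data.
\end{theorem}

\begin{proof}
The function $\mu$ is semialgebraic, and $\mu(t)\ge ct^k$ by Theorem~\ref{thmmain}. Its Puiseux expansion \cite{bcr} gives $\mu(t)\asymp t^\rho$ with a rational $\rho\le k$. By (\ref{eqsandwich}) we have $\omega_\infty(t)\asymp t^\rho$, and then $\tau_\infty(\delta)\asymp\delta^{1/\rho}$ by (\ref{eqdual}).

If $\nabla P(0)\ne0$, then $\rho=1$. Otherwise the splitting lemma \cite{gm} provides smooth local coordinates $(v,w)$ at the origin of $(\R^m)^{\bar p}$ in which
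\[
P=\sum_i\pm v_i^2+F_3(w)+F_4(w)+O(|w|^5),
\]
where $F_j$ is a form of degree $j$. The change of coordinates is bi-Lipschitz, so it does not affect $\rho$. If a minus sign occurs, then $\rho=2$. Suppose that all signs are positive. If $F_3\ne0$, then $\rho=3$. If $F_3=0$ and $F_4$ takes a negative value, then $\rho=4$. In the remaining case $P\ge-C|w|^5$, so $\rho\ge5$.

The last assertion is proved in Example~\ref{exexp}.
\end{proof}

To study the low orders we use exponential coordinates. For $g\in G$ write
\[
g=\exp(\xi+A+L_3+L_4+\cdots),\qquad\xi\in\R^m,\ A\in\g_2,\ L_j\in\g_j.
\]
If $g=E(b)$ and $\|b\|\le t$, then
\[
\xi=\sum_ib_i,\qquad A=\frac12\sum_{i<j}[b_i,b_j],
\]
and Proposition~\ref{proptaylor} gives $|\xi|\le t$, $|A|\le Ct^2$, $|L_j|\le Ct^j$. Let $h^{(j)}(g)$ be the value of $h$ on the part of degree $j$ of $g$. Then
\begin{equation}\label{eqh}
h^{(1)}=h(\xi),\quad h^{(2)}=\tfrac12S\xi\cdot\xi+h(A),\quad
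h^{(3)}=\tfrac16h(\xi^3)+\tfrac12h(\xi A+A\xi)+h(L_3).
\end{equation}
Suppose that, for some $j\le k$ and some $b$ with $p$ arcs,
\begin{equation}\label{eqray}
h^{(i)}(E(b))=0\quad\mbox{for }i<j,\qquad h^{(j)}(E(b))<0.
\end{equation}
Then $P(tb)\le-ct^j$ for small $t$. By Proposition~\ref{proptaylor} and Lemma~\ref{lemdual}, the target is attainable of order $j$ with $p-1$ switches. In our setting, (\ref{eqray}) is the sufficient condition of \cite{so3}.

\begin{rem}\label{rem2}
This recovers the known conditions of order one and two \cite{so1,so2,bfs}. If $\nabla u\,\sigma(\bar x)\ne0$, one arc gives order one. Otherwise $h^{(1)}=0$ and order one fails. With two arcs we have $A=\frac12[b_1,\xi]$, where $b_1$ and $\xi$ are arbitrary. So two arcs can make $h^{(2)}$ negative unless $S$ is symmetric and positive semidefinite. In that case $h^{(2)}=\frac12S\xi\cdot\xi\ge0$ for every $b$, and order two fails.
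\end{rem}

The next lemma collects the controls that we need at orders three and four.

\begin{lemma}\label{lempoly}
(i) Given $\xi,f_1,\dots,f_{2q}\in\R^m$, there is $b$ with $2q+1$ arcs, depending linearly on these vectors, such that the first two components of $\log E(b)$ are $\xi$ and $\sum_{i=1}^q[f_{2i-1},f_{2i}]$.

\noindent(ii) Let $\phi(z)=(e^z-1)/z$ and $a,a',f\in\R^m$. As $\varepsilon\to0$,
\[
\gamma_\varepsilon:=E(a,a',-a'+\varepsilon f,-a-\varepsilon f)=1+\varepsilon W+O(\varepsilon^2),\qquad
W=\big(e^{\ad_a}\phi(\ad_{a'})-\phi(\ad_a)\big)f.
\]
Let $W_j\in\g_j$ be the components of $W$. If $a'=0$, then $\gamma_\varepsilon$ uses three arcs and $W_3=\frac13\ad_a^2f$. In general, the part of $W_4$ that is linear in $a$ and quadratic in $a'$ is $\frac16\ad_a\ad_{a'}^2f$.

\noindent(iii) The elements $\ad_a^2f$ span $\g_3$, and the elements $\ad_a\ad_{a'}^2f$ span $\g_4$.
\end{lemma}

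\begin{proof}
(i) In $\R^{2q+1}$, with canonical basis $\epsilon_i$, let $\xi_0=\sum_i\epsilon_i$ and $A_0=\frac12\sum_{i<j}\epsilon_i\wedge\epsilon_j$. Subtracting consecutive rows, we see that the kernel of the skew-symmetric matrix of $A_0$ is spanned by $(1,-1,1,\dots,1)$. This vector is not orthogonal to $\xi_0$, so $\xi_0$ is not in the range of the matrix. By the normal form of bivectors, there is a basis $\xi_0,\varphi_1,\dots,\varphi_{2q}$ with $A_0=\sum_i\varphi_{2i-1}\wedge\varphi_{2i}$. Let $R$ be the linear map with $R\xi_0=\xi$ and $R\varphi_i=f_i$, and take $b_i=R\epsilon_i$.

(ii) The derivative of $e^ae^{-a+\varepsilon f}$ at $\varepsilon=0$ is $\int_0^1e^{sa}fe^{-sa}ds=\phi(\ad_a)f$. Apply this to
\[
\gamma_\varepsilon=e^a\big(e^{a'}e^{-a'+\varepsilon f}\big)e^{-a}\big(e^ae^{-a-\varepsilon f}\big)
\]
and expand the power series.

(iii) Let a linear functional $\lambda$ on $\g_3$ vanish on every $\ad_a^2f$. Then $\lambda([a,[a',f]])$ is alternating in its three arguments, and the Jacobi identity gives $3\lambda([a,[a',f]])=0$. Thus $\lambda=0$. The second claim follows because $\g_4=[\g_1,\g_3]$.
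\end{proof}

We can now treat the case left open by the second order condition.

\begin{theorem}\label{thm3}
Assume $(R_3)$ and $\nabla u\,\sigma(\bar x)=0$. Let $S$ be symmetric and positive semidefinite, with kernel $Z$. The target is attainable of order three at $\bar x$ if and only if one of the following holds:
\begin{itemize}
\item[(3a)] $h$ does not vanish on $\g_3$, that is, a bracket of length three is transversal at $\bar x$;
\item[(3b)] $h(v[a,a'])\ne0$ for some $v\in Z$ and $a,a'\in\R^m$;
\item[(3c)] $h(v^3)\ne0$ for some $v\in Z$.
\end{itemize}
In this case two switches suffice.
\end{theorem}

\begin{proof}
We take $k=3$. By assumption $h^{(1)}=0$ and $h^{(2)}=\frac12S\xi\cdot\xi$.

1. Suppose (3a). By Lemma~\ref{lempoly}(iii) we can choose $a,f$ with $h(\ad_a^2f)<0$. For $a'=0$, the element $\gamma_\varepsilon$ has $\xi=0$ and $h^{(3)}=\frac\varepsilon3h(\ad_a^2f)+O(\varepsilon^2)$. For small $\varepsilon>0$ this gives (\ref{eqray}) with three arcs.

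2. If (3a) fails, then $h(L_3)=0$ and $h(\xi A)=h(A\xi)$. Hence
\[
h^{(3)}=\tfrac16h(\xi^3)+h(\xi A).
\]
Under (3b) or (3c), this is negative for some $\xi\in Z$ and some $A=[a,a']$. Lemma~\ref{lempoly}(i) with $q=1$ again gives (\ref{eqray}) with three arcs.

3. If all three conditions fail, the last expression vanishes for $\xi\in Z$ and all $A\in\g_2$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $Z$. Whenever $\xi=O(t)$ and $A=O(t^2)$ we have
\begin{equation}\label{eqperp}
c|\xi^\perp|^2\le h^{(2)}\le C|\xi^\perp|^2,\qquad|h^{(3)}|\le Ct^2|\xi^\perp|.
\end{equation}
Therefore $\mu(t)\le Ct^4$, and order three fails by Theorem~\ref{thmmain}.
\end{proof}

Assume now $(R_4)$, take $k=4$, and suppose that order three fails. By Remark~\ref{rem2} and Theorem~\ref{thm3}, $S$ is symmetric and positive semidefinite, $h$ vanishes on $\g_1\oplus\g_2\oplus\g_3$, and (\ref{eqperp}) holds. It follows that there is a polynomial $Q$ on $Z\times Z^\perp\times\g_2$ such that, uniformly on bounded sets,
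\begin{equation}\label{eqQ}
h\big(\exp(tv+t^2w+t^2B)\big)=t^4Q(v,w,B)+O(t^5).
\end{equation}

\begin{theorem}\label{thm4}
Assume $(R_4)$, and suppose that the target is not attainable of order three at $\bar x$. It is attainable of order four if and only if one of the following holds:
\begin{itemize}
\item[(4a)] $h$ does not vanish on $\g_4$;
\item[(4b)] $h(vL)\ne0$ for some $v\in Z$ and $L\in\g_3$;
\item[(4c)] $Q$ takes a negative value.
\end{itemize}
In this case $\max\{3,2\lfloor m/2\rfloor\}$ switches suffice.
\end{theorem}

\begin{proof}
By (\ref{eqperp}), we have $h^{(1)}=h^{(2)}=h^{(3)}=0$ whenever $\xi\in Z$.

1. Suppose (4a). By Lemma~\ref{lempoly}(ii) and (iii), $h(W_4)$ is a nonzero polynomial in $a,a',f$. It is linear in $f$, so we can make it negative. The element $\gamma_\varepsilon$ has $\xi=0$ and $h^{(4)}=\varepsilon h(W_4)+O(\varepsilon^2)$. This gives (\ref{eqray}) with four arcs.

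2. Suppose that (4a) fails and (4b) holds. Choose $v\in Z$ and $a,f$ with $h(v\ad_a^2f)<0$. With $a'=0$, the element
\[
g=e^{\eta v}\gamma_{\eta^2}=e^{\eta v}\big(1+\eta^2W+O(\eta^4)\big)
\]
uses four arcs and has $\xi=\eta v\in Z$. Since $h(W_4)=0$, we get $h^{(4)}(g)=\frac13\eta^3h(v\ad_a^2f)+O(\eta^4)$. For small $\eta>0$ this gives (\ref{eqray}).

3. Suppose that (4a) and (4b) both fail. In $\mathcal A$ we have
\[
g=e^{\xi+A}+L_3+L_4+\tfrac12(\xi L_3+L_3\xi).
\]
Hence, for $\|b\|=O(t)$,
\begin{equation}\label{eqred}
P(b)=h(e^{\xi+A})+h(\xi^\perp L_3)=h(e^{\xi+A})+O(t^3|\xi^\perp|).
\end{equation}
If $Q(v,w,B)<0$, write $B=\sum_{i=1}^q[f_{2i-1},f_{2i}]$ with $q=\lfloor m/2\rfloor$. Apply Lemma~\ref{lempoly}(i) to $\xi=tv+t^2w$ and to the vectors $tf_i$. We obtain $b$ with $2q+1$ arcs and $\|b\|=O(t)$. By (\ref{eqQ}) and (\ref{eqred}), $P(b)=t^4Q(v,w,B)+O(t^5)$. So order four holds with $2q$ switches.

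If instead $Q\ge0$, take any $b$ with $\|b\|\le t$ and $P(b)\le0$. By (\ref{eqperp}), $c|\xi^\perp|^2\le Ct^2|\xi^\perp|+Ct^4$, and so $|\xi^\perp|\le Ct^2$. Thus $\xi=tv+t^2w$ and $A=t^2B$ with bounded $v\in Z$, $w\in Z^\perp$, $B\in\g_2$. Now (\ref{eqQ}) and (\ref{eqred}) give $P(b)\ge-Ct^5$, and order four fails by Theorem~\ref{thmmain}.
\end{proof}

\begin{rem}
The conditions of Theorem~\ref{thm3} only require linear algebra. Condition (3c) is the analogue of the third order test for a local minimum, see \cite{ag}. Order four is harder. If $\sigma={}^t(I_m\ \ 0)$ and $u=x_{m+1}+F(x_1,\dots,x_m)$ with a quartic form $F$, then (4c) asks whether $F$ takes a negative value. This is an NP-hard problem \cite{mk}.
\end{rem}

We finally count the switches. Let $N(k,m)$ be the least $N$ with the following property: for every $n$, all data with $m$ vector fields satisfying $(R_k)$, and every $r\in[1,k]$, attainability of order $r$ at $\bar x$ implies attainability of order $r$ with $N$ switches. This is our second main result.

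\begin{theorem}\label{thmswitch}
Let $k,m\ge2$ and $\ell=\lfloor k/2\rfloor$. Then
\[
N(2,m)=1,\qquad N(3,m)=2,\qquad N(4,m)=2\lfloor m/2\rfloor\ \mbox{ if }m\ge4,
\]
and in general
\begin{equation}\label{eqN}
\frac{\dim\g_\ell}m\le N(k,m)+1\le\min\{12(2m)^{\ell-1},\ 8m^\ell\}.
\end{equation}
In particular $N(k,m)\asymp m^{\lfloor k/2\rfloor-1}$ for fixed $k$, and $N(k,m)^{1/k}\to\sqrt m$ as $k\to\infty$ for fixed $m$.
\end{theorem}

\begin{proof}
The upper bound in (\ref{eqN}) is contained in Theorem~\ref{thmmain}. If $k\le4$, the best order $\rho\le r$ is an integer by Theorem~\ref{thmexp}. For $\rho=1,2,3,4$ it is achieved with $0$, $1$, $2$ and $\max\{3,2\lfloor m/2\rfloor\}$ switches respectively, by Remark~\ref{rem2} and Theorems~\ref{thm3} and \ref{thm4}.

The lower bounds are proved in Examples~\ref{exlow}, \ref{exfour} and \ref{exfree}, to which one adds zero columns if necessary. Example~\ref{exlow} also shows that $N(k,m)\ge1$ for all $k\ge2$. The last assertions then follow from Witt's formula \cite{re}, which gives $\dim\g_\ell\sim m^\ell/\ell$ when either $m$ or $\ell$ tends to infinity.
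\end{proof}

\begin{rem}
The parts of degree $k$ of the $E(b)$ span all tensors of that degree as soon as $\lfloor k(m-1)/m\rfloor+1$ arcs are allowed \cite[Corollary 2.6 and Proposition 4.2]{lp}. Thus at most $k$ arcs detect whether $P$ vanishes identically. By Theorem~\ref{thmswitch}, many more may be needed to make $P$ negative.
\end{rem}

\section{Examples}

In all examples $\bar x=0$. By (\ref{eqdual}), if $\omega_p(t)=0$ for small $t$, then the target is not even STLA with $p-1$ switches.

\begin{example}\label{exlow}
(Heisenberg and Martinet systems) In $\R^3$ let $\dot x=a_1$, $\dot y=a_2$, $\dot z=xa_2-ya_1$, and $u=z$. The matrix $S$ is not symmetric, so order two holds. A single arc from the origin stays in $\{z=0\}$, so one switch is needed.

Now take $\dot z=x^2a_2$ and $u=z+x^2+y^2$. Here $S=2I$ and $[\sigma_1,[\sigma_1,\sigma_2]]\cdot\nabla u=2$, so order three holds. After two arcs, $z$ is a cubic form in $(b_1,b_2)$ that vanishes when $(x,y)=b_1+b_2=0$. Hence $|z|\le Ct^2|(x,y)|$ and $\omega_2(t)\le Ct^4$. Order three therefore needs two switches.
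\end{example}

\begin{example}\label{exfour}
Let $m=2q$. On $\R^{2q}\times\Lambda^2\R^{2q}\times\R$ consider
\[
\dot x=a,\quad\dot Y=x\wedge a,\quad\dot w=0,\qquad u=w+|x|^2+F(Y),
\]
where
\[
F(Y)=(q-\tfrac12)|Y|^2-(Y\cdot J)^2,\qquad J=\sum_{i=1}^qe_{2i-1}\wedge e_{2i},
\]
and the $e_i\wedge e_j$, $i<j$, are orthonormal. With $q$ square loops we reach $(0,t^2J,0)$ in time $O(t)$. There $u=-qt^4/2$, so order four holds.

Take now $b$ with $2q$ arcs and $\|b\|\le t$. Then $Y=Y'+x\wedge b_{2q}$, where $Y'=\sum_{i<j<2q}b_i\wedge b_j$. Since $Y'$ involves only $2q-1$ vectors, $Y'=\sum_{i=1}^{q-1}\lambda_if_{2i-1}\wedge f_{2i}$ with orthonormal $f_j$. Moreover $|(f_{2i-1}\wedge f_{2i})\cdot J|\le1$, as this is the standard symplectic form on two unit vectors. The Cauchy--Schwarz inequality gives $(Y'\cdot J)^2\le(q-1)|Y'|^2$. Consequently
\[
F(Y)\ge\tfrac12|Y'|^2-Ct|x||Y'|-Ct^2|x|^2\ge-Ct^2|x|^2,
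\]
and $u\ge0$ at the end point if $t$ is small. Thus $\omega_{2q}(t)=0$, and at least $2q$ switches are needed.
\end{example}

\begin{example}\label{exfree}
(Free nilpotent systems) Let $\ell\ge2$, and truncate the tensor algebra at degree $\ell$. The equations $\frac d{dt}e^L=e^La$, $\dot w=0$ define a polynomial system of the form (\ref{eqsys}) for $(L,w)\in(\g_1\oplus\dots\oplus\g_\ell)\times\R$. Its end points are $\Phi_b(0)=(\log E(b),0)$.

Let $p\ge1$ satisfy $pm<\dim\g_\ell$. The component $L_\ell(b)\in\g_\ell$ is a homogeneous polynomial in $b\in(\R^m)^p$. So the closure of $\{\pm L_\ell(b)\}$ is a symmetric semialgebraic cone of dimension at most $pm$, and it misses some unit vector $z\in\g_\ell$. By compactness there is $\theta<1$ such that $(L_\ell(b)\cdot z)^2\le\theta|L_\ell(b)|^2$ for all $b$ with $p$ arcs. For
\[
u=w+\theta|L_\ell|^2-(L_\ell\cdot z)^2
\]
we therefore have $\omega_p=0$. On the other hand, Chow's theorem gives $b'$ with $E(b')=e^z$, and $u(\Phi_{tb'}(0))=-(1-\theta)t^{2\ell}$. The target is thus attainable of order $2\ell$, but it is not STLA with $p-1$ switches. This proves the lower bound in (\ref{eqN}), which is trivial for $\ell=1$.
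\end{example}

\begin{example}\label{exexp}
(All the exponents) Consider $\dot y=a\in\R^m$, $\dot z=0$, and $u=z+F(y)$ with $F(0)=0$. Then $\omega_\infty(t)=-\min_{|y|\le t}F$. The choice $F=-y_1^\rho$ gives any positive integer $\rho$.

Let $\rho>5$ be rational. Put $\nu=\lceil\rho-4\rceil-1\ge1$ and $\theta=(\rho-4)/\nu\in(1,2]$. Choose integers $d\ge2$ and $1\le j\le d$ with $\theta=2d/(2d-j)$. For $y=(y_0,\dots,y_d)$ let
\[
F(y)=\sum_{i=1}^{d-1}(y_0y_{i+1}-y_1y_i)^2+y_0^2y_d^2-y_0^{\nu+3}y_j.
\]
If $y_0=0$, then $F\ge0$. Otherwise put $w_i=y_i/y_0$, so that
\[
F=y_0^4(D^2-y_0^\nu w_j),\qquad D=\Big(\sum_{i=1}^{d-1}(w_{i+1}-w_1w_i)^2+w_d^2\Big)^{1/2}.
\]
If $D>1$ and $|y|\le1$, then $F\ge y_0^4(1-|y_0|^{\nu-1}|y_j|)\ge0$. Suppose $D\le1$. By induction on $i$,
\[
|w_i-w_1^i|\le D\sum_{l=0}^{i-2}|w_1|^l.
\]
Taking $i=d$ and using $|w_d|\le D$, we see first that $w_1$ is bounded, and then that $|w_1|\le CD^{1/d}$. Hence $|w_j|\le CD^{j/d}$, and by Young's inequality
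\[
F\ge y_0^4\big(D^2-C|y_0|^\nu D^{j/d}\big)\ge-C|y_0|^{4+\nu\theta}=-C|y_0|^\rho.
\]
Conversely, take $y_0=t$ and $w_i=s^i$, where $s>0$ and $s^{2d-j}=t^\nu/2$. Then $|y|\le Ct$ and $F=-2^{-\theta}t^\rho$. Thus $\omega_\infty(t)\asymp t^\rho$, and $\tau_\infty(\delta)\asymp\delta^{1/\rho}$ by (\ref{eqdual}).
\end{example}

\begin{example}
(Peano's surface) By Remark~\ref{rem2} and the proof of Theorem~\ref{thm3}, attainability of order three implies (\ref{eqray}) for some $j\le3$. The corresponding statement at order four is false. Let $\dot x=a_1$, $\dot y=a_2$, $\dot z=0$, and
\[
u=z+(y-x^2)(y-2x^2).
\]
For every $b$, the polynomial $t\mapsto u(\Phi_{tb}(0))$ either vanishes or has a positive lowest coefficient. So (\ref{eqray}) fails for all $j$. However $Q(se_1,s'e_2,B)=(s'-s^2)(s'-2s^2)$ takes negative values, and order four holds by Theorem~\ref{thm4}.
\end{example}

\begin{example}
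From order three on, the uniformity in $y$ in Theorem~\ref{thmmain} is not automatic. In $\R^4$ let $\dot x_1=a_1$, $\dot x_2=a_2$, $\dot w=\dot z=0$, and
\[
u=z+x_1^3+wx_1^2+\psi(w)x_2^3,\qquad\psi(w)=e^{-1/w^2},\quad\psi(0)=0.
\]
Since $s^3-(s-t)^3\ge t^3/4$ for $t>0$, order three holds at every boundary point: decrease $x_2$ if $w\ne0$, and $x_1$ if $w=0$. But at $y=(0,0,w,0)$ with $w>0$ we have $\omega_\infty(y,w)\le\psi(w)w^3$. By Lemma~\ref{lemdual} and Remark~\ref{remunif}, no estimate $T\le C\operatorname{dist}(\cdot,{\bf T})^{1/r}$ holds near the origin, for any $r$.
\end{example}

\section{Conclusions and future works}

For symmetric systems and targets satisfying $(R_k)$, a single polynomial decides attainability of every order $r\le k$ at a boundary point. It also provides the controls and the best H\"older exponent, when that exponent is at least $1/k$. One switch at the second order becomes two switches at the third. From the fourth order on, the number needed in the worst case grows like $m^{\lfloor k/2\rfloor-1}$.

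We have not determined the exact value of $N(k,m)$ for $k\ge5$, nor for $k=4$ and $m=2,3$. Our proofs use the symmetry of the system to reverse loops, and they use that the target is defined by one inequality to pass from a convex combination to a single control. Systems with drift and targets of higher codimension will need further ideas.

\end{document}
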